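# The exact sample complexity of homotopy conditional gradient methods under stochastic constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the two conditional gradient methods of Vladarean, Alacaoglu, Hsieh and Cevher for stochastically constrained convex minimization can be improved by tuning. Their guarantees are $O(\epsilon^{-6})$ samples for H-1SFW and $O(\epsilon^{-4})$ for H-SPIDER-FW. We show that the correct orders are $\epsilon^{-4}$ and $\epsilon^{-3}$. The upper bounds need only new parameter choices, and our main contribution is the pair of matching lower bounds. For H-SPIDER-FW and its STORM variant, the lower bound holds under every rule for choosing the parameters, even an adaptive one. For H-1SFW, it holds for every batch size, all nonincreasing averaging and smoothing sequences, and all step sizes bounded by a constant multiple of the averaging weight. Within these classes, the gap between the two variance reduction schemes is therefore real, and neither scheme reaches the $\epsilon^{-2}$ complexity of proximal methods.

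## 1 Introduction

Consider the problem
$$
\min_{x\in\mathcal X} f(x):=\mathbb E[f(x,\xi)]\quad\text{subject to}\quad A(\xi)x\in b(\xi)\ \text{ almost surely}.\tag{1}
$$
Here $f(\cdot,\xi)$ is smooth and convex, $b(\xi)$ is a closed convex set, and the compact convex set $\mathcal X$ is accessed through a linear minimization oracle (lmo). Semidefinite relaxations with very many linear constraints take this form once the constraints are sampled.

Vladarean et al. (2020) gave the first conditional gradient methods for (1). Both apply Frank–Wolfe steps to a quadratic penalty of increasing weight, and they differ in how the gradient is estimated. H-1SFW uses a moving average and is guaranteed an $\epsilon$-solution after $O(\epsilon^{-6})$ samples. H-SPIDER-FW uses a recursion on gradient differences and is guaranteed one after $O(\epsilon^{-4})$. The authors trace these exponents to the growing variance of the penalty gradient, and they report that H-1SFW does much better in experiments. This leaves a question:

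> *What is the best worst-case complexity that each of these methods can be tuned to achieve?*

Our answer is summarized below. It also covers MOST-FW$^+$ of Akhtar & Rajawat (2021), a later single-sample method for (1).

| Method | Previous sample bound | New upper bound | New lower bound |
|---|---|---|---|
| H-1SFW | $O(\epsilon^{-6})$ | $O(\epsilon^{-4})$ | $\Omega(\epsilon^{-4})$, for the schedules of Theorem 4.2 |
| H-SPIDER-FW | $O(\epsilon^{-4})$ | $O(\epsilon^{-3})$ | $\Omega(\epsilon^{-3})$, for all parameter rules |
| MOST-FW$^+$ | $O(\epsilon^{-4})$ | $O(\epsilon^{-3})$ | $\Omega(\epsilon^{-3})$, for all parameter rules |

The retuned H-SPIDER-FW keeps its $O(\epsilon^{-2})$ lmo complexity. No bound hides a logarithm or a dependence on the dimension.

## 2 Related Work

**Homotopy Conditional Gradient Methods.** The deterministic method is due to Yurtsever et al. (2018). SHCGM (Locatello et al., 2019) allows a stochastic objective with deterministic constraints and uses $O(\epsilon^{-3})$ samples. For stochastic constraints, the best previous guarantee we know for a homotopy method is $O(\epsilon^{-4})$ (Vladarean et al., 2020; Akhtar & Rajawat, 2021). Dresdner et al. (2022) reach $O(\epsilon^{-2})$ for finitely many constraints, with storage and constants that depend on their number.

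**Other Methods.** When projections onto $\mathcal X$ are available, $\tilde O(\epsilon^{-2})$ samples suffice (Fercoq et al., 2019). Projection-free methods of a different design, which query gradients outside $\mathcal X$, attain this order on related nonsmooth problems (Thekumparampil et al., 2020; Asgari & Neely, 2024; Giang-Tran & Shafiee, 2026).

**Lower Bounds.** The sparsity argument on the simplex (Jaggi, 2013; Lan, 2013) shows that $\Omega(\epsilon^{-2})$ iterations are needed, and both of our constructions build on it. We know of no earlier bound above $\epsilon^{-2}$ that holds across tunings of the methods studied here. Rare large gradients, which drive our H-1SFW example, have been used against Adam (Reddi et al., 2018) and in nonconvex lower bounds (Arjevani et al., 2023). The latter work also finds the exponents 4 and 3, but for stationary points of nonconvex functions.

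**Variance Reduction.** The moving average was analyzed for Frank–Wolfe methods by Mokhtari et al. (2020), who also discuss how persistent noise biases the lmo. The recursive estimators are SARAH (Nguyen et al., 2017), SPIDER (Fang et al., 2018) and STORM (Cutkosky & Orabona, 2019). Our upper bounds control the variance by the current error. This device is standard for stochastic gradient descent (Gower et al., 2019), and Fercoq et al. (2019) use it for proximal methods on (1).

## 3 Preliminaries

**Notation.** Norms are Euclidean. We write $\Delta_n$ for the probability simplex, $e_j$ for its vertices, $\mathbf 1$ for the all-ones vector and $\Pi_b$ for the projection onto $b$. A solution of (1) is denoted by $x^*$, and $f^*=f(x^*)$.

**Smoothing.** The infeasibility of $x$ is
$$R(x)=\big(\mathbb E\operatorname{dist}(A(\xi)x,b(\xi))^2\big)^{1/2}.$$
Iteration $k$ works with $F_k=f+R^2/(2\beta_k)$, whose stochastic gradient is
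$$
g_k(x,\xi)=\nabla f(x,\xi)+\beta_k^{-1}A(\xi)^\top\big(A(\xi)x-\Pi_{b(\xi)}(A(\xi)x)\big).
$$
The average of this gradient over a batch $\mathcal S$ is written $g_k(x,\mathcal S)$.

**Optimality Conditions.** A random point $x\in\mathcal X$ is an *$\epsilon$-solution* if $\mathbb E|f(x)-f^*|\le\epsilon$ and $\mathbb E R(x)^2\le\epsilon^2$.

**Oracles.** Every method below draws a fresh i.i.d. batch $\mathcal S_k$ of size $S_k\ge1$, forms an estimate $d_k$ of $\nabla F_k(x_k)$, and sets
$$
w_k=\operatorname{lmo}(d_k)\in\arg\min_{w\in\mathcal X}\langle d_k,w\rangle,\qquad x_{k+1}=x_k+\gamma_k(w_k-x_k),\qquad\gamma_k\in[0,1].\tag{2}
$$
After $K$ iterations it returns $x_{K+1}$, having drawn $N=\sum_kS_k$ samples. Each sample is evaluated once or twice, so $N$ also counts stochastic first-order oracle calls up to a factor of two.

An *instance* consists of the problem, the starting point and the lmo. In our hard instances the lmo returns extreme points and breaks ties by a fixed rule.

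## 4 Algorithms & Complexity

### 4.1 Challenges and High-Level Ideas

The variance of $g_k(x,\xi)$ is of order at most $1+R(x)^2/\beta_k^2$. The analysis of Vladarean et al. bounds $R(x)$ by a constant. Along the trajectory, however, $R(x_k)$ is of order $\beta_k$, so the variance stays bounded. An induction turns this observation into the upper bounds.

The lower bounds come from two different obstructions.

- **A moving average holds on to outliers.** Suppose that, with probability $\delta^2$, a sample favors a random vertex of the simplex by $1/\delta$. The lmo then returns that vertex until the accumulated penalty gradients cancel the outlier. These repetitions concentrate the iterate $p$, giving $\|p\|^2\gtrsim\delta\beta$ when $N\lesssim1/(\beta\delta^3)$. Take $\delta$ to be a large multiple of $\epsilon$. For large $\beta$, the concentration violates feasibility. For small $\beta$, it creates a penalty gradient that drives a second variable away from its optimum.

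- **A recursive estimator accumulates noise along the path.** Feasibility forces $\beta\lesssim\epsilon$, so the penalty gradient travels a distance of order $1/\epsilon$. Tracking it to accuracy $\epsilon$ with one recursion costs $\epsilon^{-2}$ samples per unit of distance.

The difficulty is to make these arguments hold for irregular parameter sequences. The proofs are in the appendix.

### 4.2 Technical Assumptions

For $\Gamma>0$, let $\mathcal P(\Gamma)$ be the class of solvable instances, in any dimension, that satisfy the following.

**Assumption 4.1.** Each $f(\cdot,\xi)$ is convex and $\Gamma$-smooth. Its gradient is unbiased and has variance at most $\Gamma^2$.

**Assumption 4.2.** $\operatorname{diam}\mathcal X\le\Gamma$ and $\sup_\xi\|A(\xi)\|\le\Gamma$.

**Assumption 4.3.** $f(x)-f^*\ge-\Gamma R(x)$ for all $x\in\mathcal X$.

By Cauchy–Schwarz, Assumption 4.3 holds whenever there is a Lagrange multiplier of $L^2$ norm at most $\Gamma$. Providing a multiplier is the role of Slater's condition in Vladarean et al. Our hard instances also satisfy that condition: $\xi$ takes finitely many values, and some $x\in\mathcal X$ has $A(\xi)x$ in the relative interior of every $b(\xi)$.

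The value of $\Gamma$ affects only constants. Rescaling $x$, $f$ and $(A,b)$ maps $\mathcal P(\Gamma)$ into $\mathcal P(1)$. It maps runs of each method to runs with $\beta_k$ multiplied by a constant, and it changes both errors by constant factors. We state upper bounds for $\Gamma=1$ and lower bounds for $\Gamma=3$.

Both upper bounds rest on one lemma. With $\xi$ a fresh sample, put
$$
\mathcal E_k=\mathbb E\|d_k-\nabla F_k(x_k)\|^2,\qquad V_k=\mathbb E\|g_k(x_k,\xi)-\nabla F_k(x_k)\|^2 .
$$

**Lemma 4.1.** *Run (2) on an instance of $\mathcal P(1)$ with $\gamma_k=1/k$ and $\beta_k=k^{-\alpha}$, where $0<\alpha\le1/2$. Then $V_1\le4$. If $\mathcal E_t\le4900\beta_t^2$ for all $t\le k$, then $V_{k+1}\le2290$ and*
$$
\mathbb E|f(x_{k+1})-f^*|\le190\beta_k,\qquad\big(\mathbb ER(x_{k+1})^2\big)^{1/2}\le24\beta_k.\tag{3}
$$

### 4.3 H-1SFW

#### 4.3.1 Gradient Estimator Model

H-1SFW uses a fixed batch size $S$ and the update
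$$
d_k=(1-\rho_k)d_{k-1}+\rho_k\,g_k(x_k,\mathcal S_k),\qquad d_0=0,\quad\rho_k\in(0,1].\tag{4}
$$

#### 4.3.2 Complexity Results

**Theorem 4.1.** *With $S=1$, $\gamma_k=1/k$, $\rho_k=k^{-1/2}$ and $\beta_k=k^{-1/4}$, H-1SFW satisfies (3) for all $k$ on every instance of $\mathcal P(1)$.*

**Theorem 4.2.** *For every $\kappa\ge1$ there is $c>0$ such that the following holds for $0<\epsilon\le c$. Fix $K$, $S$ and sequences $\rho_k,\beta_k,\gamma_k$, all possibly depending on $\epsilon$, such that*
$$
\rho_k\text{ and }\beta_k\text{ are nonincreasing},\qquad\gamma_k\le\kappa\rho_k.\tag{5}
$$
*If H-1SFW returns an $\epsilon$-solution on every instance of $\mathcal P(3)$ with a linear objective and deterministic constraints, then $N=KS\ge c\,\epsilon^{-4}$.*

The step sizes need not be monotone, and all three sequences may change abruptly. Condition (5) holds with $\kappa=2$ for the schedule of Vladarean et al., and with $\kappa=1$ for that of Theorem 4.1.

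**Corollary 4.1.** *For each fixed $\kappa\ge1$, the best sample complexity of H-1SFW over the schedules (5) is $\Theta(\epsilon^{-4})$.*

### 4.4 H-SPIDER-FW

#### 4.4.1 Gradient Estimator Model

We treat the general recursion
$$
d_k=g_k(x_k,\mathcal S_k)+(1-\rho_k)\big(d_{k-1}-g_{k-1}(x_{k-1},\mathcal S_k)\big),\qquad\rho_1=1.\tag{6}
$$
H-SPIDER-FW, in the expectation setting, takes $\rho_k=1$ at the start of each outer loop and $\rho_k=0$ otherwise. MOST-FW$^+$ takes $S_k=1$ and a decaying $\rho_k$. Plain minibatching is the case $\rho_k\equiv1$.

#### 4.4.2 Complexity Results

**Theorem 4.3.** *Let $\gamma_k=1/k$. On every instance of $\mathcal P(1)$, the method (2), (6) satisfies (3) for all $k$ under either of the following choices.*

1. *(H-SPIDER-FW) Take $\beta_k=k^{-1/2}$ and let $t=\lfloor\sqrt k\rfloor$. Take $(\rho_k,S_k)=(1,(t+1)^2)$ if $k=t^2$, and $(\rho_k,S_k)=(0,2t)$ otherwise.*
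2. *(MOST-FW$^+$) Take $\beta_k=k^{-1/3}$, $\rho_k=k^{-2/3}$ and $S_k=1$.*

**Theorem 4.4.** *For every $0<\epsilon\le1/160$ and every integer $N\ge1$, there is an instance of $\mathcal P(3)$ with the following property. Run (2), (6) with $\gamma_k\in[0,1]$, $\beta_k>0$, $\rho_k\in\mathbb R$, $S_k\ge1$ and the stopping time chosen by any rule, possibly adaptive or randomized, that draws at most $N$ samples. If the output is an $\epsilon$-solution, then*
$$N\ge2^{-18}\epsilon^{-3},$$
*and with positive probability the run makes at least $\epsilon^{-2}/32-1$ lmo calls.*

The first choice in Theorem 4.3 draws $O(t^2)$ samples in outer loop $t$, hence $O(K^{3/2})$ samples in $K$ iterations. It therefore meets both lower bounds at once.

**Corollary 4.2.** *The best sample complexity of H-SPIDER-FW, and of MOST-FW$^+$, is $\Theta(\epsilon^{-3})$. H-SPIDER-FW attains it with $\Theta(\epsilon^{-2})$ lmo calls, which is also the best possible order for (6).*

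### 4.5 Discussion

**The Role of the Estimator.** The gap between the two methods was previously a gap between upper bounds. Corollaries 4.1 and 4.2 show that it persists under optimal tuning, and that it is a factor of order $\epsilon^{-1}$.

**Comparison with Deterministic Constraints.** SHCGM averages only the objective gradient, and it solves the instances of Theorem 4.2 with $O(\epsilon^{-3})$ samples. So H-1SFW loses its extra factor by averaging the penalty gradient, even when that gradient has no noise. For recursive estimators, it is the sampling of constraints that costs. With deterministic constraints they need only $O(\epsilon^{-2})$ samples (Akhtar & Rajawat, 2021), against $\Omega(\epsilon^{-3})$ in Theorem 4.4.

**Scope.** Our lower bounds concern the last iterate of (2) with the estimator (4) or (6), in dimensions that grow with $1/\epsilon$. They are not lower bounds for all projection-free methods, and they do not cover estimators that store one gradient per constraint. We leave open whether a schedule violating (5) can improve H-1SFW.

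# Appendix

## A Omitted Proofs

### A.1 Preliminaries

**Properties of the penalty.** Take an instance of $\mathcal P(1)$, a point $x\in\mathcal X$, and $v=A(\xi)x-\Pi_{b(\xi)}(A(\xi)x)$. The map $x\mapsto A(\xi)^\top v$ is 1-Lipschitz. Since $A(\xi)x^*\in b(\xi)$, we also have $\|v\|\le1$ and $\langle A(\xi)^\top v,x^*-x\rangle\le-\|v\|^2$. Hence $g_k(\cdot,\xi)$ is $(2/\beta_k)$-Lipschitz when $\beta_k\le1$, and
$$
\mathbb E\|g_k(x,\xi)-\nabla F_k(x)\|^2\le2+2R(x)^2/\beta_k^2,\tag{7}
$$
$$
\langle\nabla F_k(x),x^*-x\rangle\le f^*-f(x)-R(x)^2/\beta_k.\tag{8}
$$
For the parameters of Lemma 4.1 and $k\ge2$, we have $\beta_k/\beta_{k-1}\ge1-1/k$. Therefore
$$
\|g_k(x_k,\xi)-g_{k-1}(x_{k-1},\xi)\|\le\frac{2}{(k-1)\beta_k}+\frac1{\beta_k}-\frac1{\beta_{k-1}}\le\frac5{k\beta_k}.\tag{9}
$$

**Weights of the steps.** For a run of length $K$, define
$$
c_0=\prod_{r=1}^K(1-\gamma_r),\qquad c_k=\gamma_k\prod_{r=k+1}^K(1-\gamma_r),\qquad C_k=\sum_{t=0}^kc_t=\prod_{r=k+1}^K(1-\gamma_r).
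$$
Then $C_K=1$, and induction on (2) gives
$$
C_{k-1}x_k=c_0x_1+\sum_{1\le t<k}c_tw_t,\qquad1\le k\le K+1.\tag{10}
$$
We call $c(I)=\sum_{k\in I}c_k$ the *weight* of a set $I$ of steps.

**Proof of Lemma 4.1.** Inequality (7) and $R\le1$ give $V_1\le4$.

The descent step follows Yurtsever et al. (2018). Put $\zeta_k=d_k-\nabla F_k(x_k)$ and $\Phi_k=F_k(x_{k+1})-f^*$. Optimality of $w_k$ gives $\langle\nabla F_k(x_k),w_k-x^*\rangle\le\|\zeta_k\|$. By smoothness and (8),
$$
\Phi_k\le(1-\gamma_k)(f(x_k)-f^*)+(1-2\gamma_k)\frac{R(x_k)^2}{2\beta_k}+\gamma_k\|\zeta_k\|+\frac{\gamma_k^2}{\beta_k}.
$$
We have $1/(k\beta_k)\le\beta_k$, and $(k-2)/\beta_k\le(k-1)/\beta_{k-1}$ for $k\ge2$. With $\Phi_0=0$, it follows that
$$
k\Phi_k\le(k-1)\Phi_{k-1}+\|\zeta_k\|+\beta_k.
$$
Summing, and using $\mathbb E\|\zeta_t\|\le70\beta_t$ and $\sum_{t\le k}\beta_t\le2k\beta_k$, we get $\mathbb E\Phi_k\le142\beta_k$.

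Write $R=R(x_{k+1})$. Assumption 4.3 gives
$$\Phi_k\ge-R+\frac{R^2}{2\beta_k}\ge\frac{R^2}{4\beta_k}-\beta_k,$$
so $\mathbb ER^2\le572\beta_k^2$. It also gives $|f(x_{k+1})-f^*|\le\Phi_k+2R$, and (3) follows. Finally, $\beta_k^2\le2\beta_{k+1}^2$ and (7) yield $V_{k+1}\le2+4\cdot572=2290$. ∎

### A.2 Analysis of H-1SFW

**Proof of Theorem 4.1.** We show by induction that $\mathcal E_k\le4630\,k^{-1/2}$, so that Lemma 4.1 applies. We have $\mathcal E_1=V_1\le4$. For $k\ge2$, the induction hypothesis and Lemma 4.1 give $V_k\le2290$. Moreover,
$$
\zeta_k=(1-\rho_k)\big(\zeta_{k-1}+\nabla F_{k-1}(x_{k-1})-\nabla F_k(x_k)\big)+\rho_k\big(g_k(x_k,\xi_k)-\nabla F_k(x_k)\big).
$$
The last term has conditional mean zero. Young's inequality and (9) give
$$
\mathcal E_k\le(1-\rho_k)\mathcal E_{k-1}+\frac{25}{\rho_kk^2\beta_k^2}+2290\rho_k^2=(1-k^{-1/2})\mathcal E_{k-1}+\frac{2315}k .
$$
The induction closes because
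$$
\frac{1-k^{-1/2}}{\sqrt{k-1}}=\frac1{\sqrt k}\Big(1-\frac2{\sqrt k+1}\Big)^{1/2}\le\frac1{\sqrt k}-\frac1{2k}.\qquad∎
$$

**The spike instance.** Fix $\chi=10^{-14}$, parameters $\delta,\eta,\theta\in(0,1]$, and an integer $n\ge\max\{N^2/\chi,\eta^{-2}\}$. The variable is $x=(p,z)\in\Delta_n\times[0,1]$, and the run starts at $(e_1,0)$. Let
$$
f(x,\xi)=\theta z-\langle\xi,p\rangle .
$$
With probability $\delta^2$, the sample is $\xi=e_j/\delta$ for a uniformly random $j$, which we call a *spike at $j$*. Otherwise $\xi=0$. There is one deterministic constraint,
$$
\|(p,\ \eta(2-z))\|\le3\eta .
$$
It has the form $Ax\in b$, with $A=\operatorname{diag}(\mathrm{Id},-\eta)$ and $b$ a ball.

On $\mathcal X$ we have $f=\theta z-\delta/n$. The point $(\mathbf 1/n,0)$ is strictly feasible and minimizes $f$ over all of $\mathcal X$. Hence $f-f^*=\theta z$, and the instance belongs to $\mathcal P(3)$. The gradient of $R^2/2$ is
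$$
\tau\cdot\big(p,\ -\eta^2(2-z)\big),\qquad\tau=\Big(1-\frac{3\eta}{\|(p,\eta(2-z))\|}\Big)_+\in[0,1].\tag{11}
$$

Put $m_k=C_{k-1}p_k$. By (10), this vector is coordinatewise nondecreasing in $k$, and $m_k\le p_k$.

**Lemma A.1 (spikes concentrate the iterate).** *Let $L>0$, $\mu=\delta/L$ and $W=1/(S\delta^2)$. Let $I$ be an interval of steps with $c(I)\ge1/5$, on which*
$$
C_{k-1}\ge\frac15,\qquad\beta_k\ge\frac1L,\qquad c_k\le\frac1{2W},\qquad\rho_k\le\frac1{2W},
$$
*and on which $\rho_k$ is nonincreasing. Suppose that $\mu\le\chi$ and $\delta^2N\mu\le\chi$. Then, on the spike instance, $m:=m_{1+\max I}$ satisfies*
$$\mathbb P(\|m\|^2\ge\chi\mu)\ge\chi.$$

**Proof.** The lmo returns vertices, so $\|m\|^2\ge\sum_{k\in I}c_k^2$. We may therefore assume
$$
\sum_{k\in I}c_k^2<\mu/1000.\tag{12}
$$

*Step 1: blocks.* Put $B=\mu W/500$. From left to right, cut $I$ into blocks $Q_1,Q_2,\dots$, each as short as possible subject to $|Q|\,c(Q)\ge B$. A final piece with $|Q|\,c(Q)<B$ may remain.

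Call a block *regular* if its last step carries at most half of its weight. A regular block has $|Q|\ge2$, and deleting its last step shows that $|Q|\,c(Q)<4B$.

Every block, and the final piece, satisfies
$$c(Q)^2\le\mu.\tag{13}$$
For regular blocks and the final piece, this follows from $c(Q)\le|Q|/(2W)$. For the other blocks it follows from (12).

We now discard the final piece, the first block, and three further kinds of blocks.

- Blocks with $c(Q_i)<c(Q_{i-1})/2$. Together they carry at most half of the weight of all blocks.
- Blocks with $c(Q)<\mu$. Each has length greater than $W/500$, so their total weight is at most $500K\mu/W=500\delta^2N\mu$.
- Irregular blocks with $c(Q)\ge\mu$. Their total weight is at most $\sum c(Q)^2/\mu\le4\sum_{k\in I} c_k^2/\mu<1/250$.

The remaining weight is at least $\frac1{10}-\frac32\sqrt\chi-500\chi-\frac1{250}\ge\frac2{25}$. Keep either the even-indexed or the odd-indexed survivors, whichever have more weight. The kept blocks have total weight at least $1/25$.

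*Step 2: episodes.* Let $Q=Q_i$ be a kept block. Then
$$|Q_{i-1}|\ge\frac B{c(Q_{i-1})}\ge\frac B{2c(Q)}>\frac{|Q|}8.$$
Let $Q^-$ consist of the last $\lceil|Q|/8\rceil$ steps of $Q_{i-1}$, and call $T=Q^-\cup Q$ an *episode*. The episodes are deterministic and pairwise disjoint. Since $|T|\le2|Q|$, $c(T)\le3c(Q)$ and $c(Q)\ge\mu$,
$$
|T|\,c(T)<24B,\qquad|T|<W/60,\qquad|Q^-|\,c(Q)\ge B/8.\tag{14}
$$
In particular $W>1$, so $\rho_k<1$ on $I$.

*Step 3: debts.* For $k\in I$, put
$$P_k=\prod_{r\in I,\,r\le k}(1-\rho_r)^{-1},\qquad a_k=\rho_kP_k.$$
Define the *debt* of simplex coordinate $j$ as $D_k(j)=-P_kd_k(j)$. The lmo selects a coordinate of largest debt. By (11), only a coordinate that has been spiked can have positive debt.

By (4), a spike at $j$ in step $k$ adds $a_kh$ to the debt of $j$, where
$$h=1/(\delta S)=L\mu W=500LB.$$
The penalty subtracts a *payment* $a_k\tau_kp_k(j)/\beta_k$, which lies in $[0,\,5La_km_k(j)]$. Nothing else changes the debt.

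For $s\le t$ in the same episode, monotonicity of $\rho$ gives $a_t\le a_s(1-\frac1{2W})^{-(t-s)}\le2a_s$. So for $s\le k$ in $T$,
$$
\text{the payments of } j \text{ in steps } s+1,\dots,k\ \text{ total at most }\ 10La_s|T|\,m_k(j).\tag{15}
$$

*Step 4: the gain of an episode.* Condition on the samples drawn before $T$. If $T$ contains no spike, the run through $T$ is then determined. Call $T$ *calm* if this spike-free continuation has $\max_jD_s(j)\le a_sh/2$ for every $s\in Q^-$. We define a gain $G_T$, which is zero except in the following two cases.

**(a)** $T$ is calm and contains exactly one spike. The spike occurs at a step $s\in Q^-$, at a coordinate $j\ne1$ that has never been spiked or selected before. We set $G_T=c(Q)^2$.

In this case $D_s(j)=a_sh$, and all other debts stay at most $a_sh/2$ for the rest of $T$. Since $m_k(j)\le c(T)$ during $T$, (14) and (15) bound the payments of $j$ by $240La_sB<a_sh/2$. So every step of $Q$ selects $j$, and $m(j)\ge c(Q)$.

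Given a past for which $T$ is calm, case (a) has probability at least
$$
S|Q^-|\,\delta^2\,(1-\delta^2)^{S|T|}\Big(1-\frac{3N}n\Big)\ge\frac{|Q^-|}{2W}.
$$

**(b)** $T$ is not calm and contains no spike. We set $G_T=\mu c(Q)$.

In this case $D_s(j)>a_sh/2$ for some $s\in Q^-$ and some $j$. There are two possibilities.

- **(b1)** The debt of $j$ stays positive to the end of $T$. Then every step of $Q$ selects a spiked coordinate.
- **(b2)** The debt of $j$ passes from positive to nonpositive during $T$. Then (15) and (14) give $m(j)\ge25B/|T|\ge c(Q)$.

Given a past for which $T$ is not calm, case (b) has probability at least $1-|T|/W\ge1/2$.

Whether or not $T$ is calm, (13) and (14) now give
$$
0\le G_T\le\mu,\qquad\mathbb E[G_T\mid\text{past}]\ge\mu\,c(Q)/8000.\tag{16}
$$

*Step 5: summing the gains.* Let $G=\sum_TG_T$. Let $Z$ be the number of spikes in the run, and let $Y$ be the sum of $m(j)$ over all spiked coordinates. Suppose that no coordinate is spiked twice.

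Episodes of type (a) involve distinct coordinates, so their gains total at most $\|m\|^2$. The blocks of type (b1) have total weight at most $Y$. So do the blocks of type (b2), because a debt can now pass from positive to nonpositive only once. Using $2\mu\, m(j)\le m(j)^2+\mu^2$, we obtain
$$
G\le\|m\|^2+2\mu Y\le2\|m\|^2+\mu^2Z.\tag{17}
$$

Put $\lambda=1/400000$. Apply $e^{-t}\le1-t/2$ on $[0,1]$ and (16) to the episodes in order. Since the kept blocks have total weight at least $1/25$, this gives $\mathbb Ee^{-G/\mu}\le e^{-\lambda}$. By Markov's inequality,
$$
\mathbb P(G>\lambda\mu/2)\ge1-e^{-\lambda/2}\ge\lambda/4.
$$
Since $\mathbb EZ=\delta^2N$, we also have $\mathbb P(\mu Z>\lambda/4)\le4\chi/\lambda$. Some coordinate is spiked twice with probability at most $N^2/n\le\chi$.

Hence, with probability at least $\lambda/4-4\chi/\lambda-\chi\ge\chi$, inequality (17) yields $\|m\|^2\ge\lambda\mu/8\ge\chi\mu$. ∎

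**Proof of Theorem 4.2.** We may assume $\rho_1=1$. Indeed, dividing $d_k$ by $1-\prod_{t\le k}(1-\rho_t)$ leaves the iterates unchanged and divides $\rho_k$ by the same number. This number is nondecreasing in $k$ and at most one, so (5) is preserved.

Put $M=5000\kappa/\chi^2$ and assume $\epsilon\le\chi/M$. We test the schedule on three instances.

*Step 1: no step is heavy.* Take $\mathcal X=\Delta_n$ with $n\ge1/\epsilon$, the objective $f=0$, the constraint $p=\mathbf 1/n$, and the starting point $e_1$. By (10), the output has an entry of size at least $c_k$ for each $k\ge0$. So $c_k\le\epsilon+1/n\le2\epsilon$.

We can therefore split $\{1,\dots,K\}$ into consecutive intervals $I_1,I_2,I_3,I_4$, each of weight at least $1/5$. Let $k_i=\max I_i$.

*Step 2: the averaging weights are small.* Take
$$\mathcal X=\{(z,u)\in\mathbb R\times\mathbb R^{N^2}:\|u\|\le z\le1\},$$
with no further constraint and with starting point $0$. Let $f(x,\xi)=11\epsilon z+su_j$, where $\xi=(j,s)$ is a uniform coordinate with a uniform sign.

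With probability at least $1/2$, the $N$ sampled coordinates are distinct. The norm $\nu_k$ of the $u$-part of $d_k$ then satisfies
$$\nu_k^2=(1-\rho_k)^2\nu_{k-1}^2+\rho_k^2/S.$$
Since $\rho_k$ is nonincreasing and $(1-\rho)^2\rho/2+\rho^2\ge\rho/2$, induction gives $\nu_k^2\ge\rho_k/(2S)$.

The lmo returns $z=1$ whenever $\nu_k>11\epsilon$. If $\rho_{k_1}>242S\epsilon^2$, this happens throughout $I_1$, and the expected objective error is at least $11\epsilon/10$. Consequently,
$$
\rho_k\le242\,S\epsilon^2\qquad\text{for all }k\ge k_1.\tag{18}
$$

*Step 3: the spike instance.* Suppose that $N\le\chi M^{-3}\epsilon^{-4}$. Choose
$$
\delta=M\epsilon,\qquad L=\max\Big\{\frac1\epsilon,\frac1{\beta_{k_2}}\Big\},\qquad\mu=\frac\delta L,\qquad\eta=\frac{\sqrt{\chi\mu}}6,\qquad\theta=\frac{\chi\delta}{800\kappa}.
$$
Then $\mu\le M\epsilon^2\le\chi$ and $\delta^2N\mu\le\chi$. On $I_2$ we have $C_{k-1}\ge1/5$ and $\beta_k\ge1/L$. By (5) and (18), both $\rho_k$ and $c_k\le\gamma_k$ are at most $242\kappa/(M^2W)\le1/(2W)$ there.

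Lemma A.1 therefore applies with $I=I_2$. With probability at least $\chi$, we have $\|p_k\|\ge\|m\|\ge6\eta$ for all $k>k_2$. On this event,
$$R(x_k)\ge3\eta\quad\text{and}\quad\tau_k\ge1/2\qquad\text{for all }k>k_2.$$

If $L=1/\epsilon$, then
$$\mathbb ER(x_{K+1})^2\ge9\chi\eta^2=\chi^2M\epsilon^2/4>\epsilon^2,$$
a contradiction.

Otherwise $1/\beta_t\ge L$ for all $t>k_2$. Fix $k\in I_4$. The vector $d_k$ is a convex combination of past batch gradients. Since $\rho_t\ge\gamma_t/\kappa\ge c_t/\kappa$, the steps after $k_2$ have total coefficient
$$
1-\prod_{k_2<t\le k}(1-\rho_t)\ge1-e^{-c(I_3)/\kappa}\ge\frac1{10\kappa}.
$$
By (11), the penalty never contributes positively to the $z$-part of $d_k$. On the event above, that part is therefore at most
$$
\theta-\frac{L\eta^2}{20\kappa}=\frac{\chi\delta}{800\kappa}-\frac{\chi\delta}{720\kappa}<0.
$$
So the lmo returns $z=1$ throughout $I_4$, and
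$$\mathbb E|f(x_{K+1})-f^*|\ge\frac{\chi\theta}5=\frac{\chi^2M\epsilon}{4000\kappa}>\epsilon.$$
This is again a contradiction. Hence $N>\chi M^{-3}\epsilon^{-4}$, and the theorem holds with $c=\chi M^{-3}$. ∎

### A.3 Analysis of H-SPIDER-FW

**Proof of Theorem 4.3.** For each choice we show by induction that $\mathcal E_k\le4630\beta_k^2$. At step $k$, the induction hypothesis and Lemma 4.1 give $V_j\le2290$ for all $j\le k$.

For the first choice, let $t=\lfloor\sqrt k\rfloor$. The error $\zeta_k$ is a sum of martingale differences over the steps $t^2,\dots,k$. At most $2t$ of these are inner steps, so (9) gives
$$
\mathcal E_k\le\frac{2290}{(t+1)^2}+\sum_{t^2<j\le k}\frac{25}{2tj}\le\frac{2290}k+\frac{25}{t^2}\le\frac{2390}k.
$$

For the second choice, $\mathcal E_1\le4$. For $k\ge2$, the vector $\zeta_k-(1-\rho_k)\zeta_{k-1}$ is the conditionally centered version of
$$\rho_kg_k(x_k,\xi_k)+(1-\rho_k)\big(g_k(x_k,\xi_k)-g_{k-1}(x_{k-1},\xi_k)\big).$$
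By (9),
$$\mathcal E_k\le(1-\rho_k)^2\mathcal E_{k-1}+2(2290+25)\,k^{-4/3}.$$
Since $1-\rho_k\le(1-1/k)^{2/3}$, we have $(1-\rho_k)^2(k-1)^{-2/3}\le k^{-2/3}-k^{-4/3}$. This closes the induction. ∎

**Proof of Theorem 4.4.**

*Step 1: the instance.* Put $\eta=4\epsilon\le1/40$, $\theta=16\eta$, $n=N+2+\lceil\eta^{-2}\rceil$ and $J=N^2$. The variable is $x=(y,p,z,u)$, where $u=(u_1,\dots,u_J)$ has blocks $u_j=(u_j^0,u_j')\in\mathbb R\times\mathbb R^n$. Let
$$
\mathcal X=\{y\in[0,1],\ p\in\Delta_n,\ \|u\|\le z\le1\},\qquad x_1=(0,e_1,0,0).
$$
For $\xi=(j,s)$ uniform on $\{1,\dots,J\}\times\{\pm1\}$, the objective and constraints are
$$
f(x,\xi)=-y+\theta z+su_j^0,\qquad y=0,\qquad p+su_j'=\mathbf 1/n .
$$
Then $f=-y+\theta z$, $f^*=0$ and $R^2\ge y^2+\|p-\mathbf 1/n\|^2$. In particular $f\ge-R$. The diameter is $\sqrt7$, $\|A(\xi)\|=\sqrt2$, and the objective gradient has variance one. So the instance belongs to $\mathcal P(3)$.

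Generate $N$ samples in advance, to be consumed in order. Their indices $j$ are distinct with probability at least $1/2$. If the output is an $\epsilon$-solution, then $\mathbb P(|f(x_{K+1})|>\eta)\le1/4$ and $\mathbb P(R(x_{K+1})>\eta)\le1/16$.

So with positive probability the indices are distinct and both errors are at most $\eta$. Fix any such realization. **The rest of the proof is deterministic**, which is why the rule for choosing the parameters does not matter. We have
$$
y_{K+1}\le\eta,\qquad z_{K+1}\le\tfrac18,\qquad\|p_{K+1}\|^2\le\eta^2+\tfrac1n\le2\eta^2.\tag{19}
$$
The vector $p_{K+1}$ has at most $K+1$ nonzero entries, so $K+1\ge1/(2\eta^2)=\epsilon^{-2}/32$. This is the claimed lmo bound. By (10) and (19), we also have $c_k\le2\eta$ for all $k\ge0$.

*Step 2: the trajectory.* The $u$-part of $w_k$ is a multiple of the $u$-part of $d_k$, so it is supported on blocks that have already been sampled. Hence, when $(j,s)$ is drawn at step $k$, the block $u_j$ vanishes at both $x_k$ and $x_{k-1}$.

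For $t\in\{k-1,k\}$, the $(y,p,z)$-part of $g_t(x_t,\xi)$ is therefore
$$
\Big(\frac{y_t}{\beta_t}-1,\ \ \frac{p_t-\mathbf 1/n}{\beta_t},\ \ \theta\Big).\tag{20}
$$
Its $u$-part equals $sq_t$ in block $j$ and zero elsewhere, where
$$q_t=\Big(1,\ \frac{p_t-\mathbf 1/n}{\beta_t}\Big).$$

By (6) and induction, the $(y,p,z)$-part of $d_k$ is exactly (20) with $t=k$. Distinct samples occupy orthogonal blocks, so the norm $\nu_k$ of the $u$-part of $d_k$ satisfies
$$
\nu_k^2=(1-\rho_k)^2\nu_{k-1}^2+\frac{\|q_k-(1-\rho_k)q_{k-1}\|^2}{S_k},\qquad\nu_0=0,\quad q_0=0.
$$
For $t<k$, put $\pi_r=\prod_{r<r'\le k}(1-\rho_{r'})$. Then
$$q_k-\pi_tq_t=\sum_{t<r\le k}\pi_r\big(q_r-(1-\rho_r)q_{r-1}\big).$$
Unrolling the recursion for $\nu_k^2$ and applying Cauchy–Schwarz gives
$$
\nu_k^2\ge\pi_t^2\nu_t^2+\frac{\|q_k-\pi_tq_t\|^2}{\sum_{t<r\le k}S_r}.\tag{21}
$$
Taking $t=0$ shows that $\nu_k^{-2}\le\sum_{r\le k}S_r$.

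By (20), the lmo behaves as follows at step $k$.

- It returns $y=1$ if $y_k<\beta_k$.
- It returns $z=1$ if $\nu_k>\theta$.
- It selects a simplex coordinate at which $p_k$ vanishes.

*Step 3: good steps.* Call step $k$ *good* if $\beta_k\le2\eta$ and $\nu_k\le\theta$.

The steps with $C_{k-1}\ge1/2$ have total weight at least $1/2-2\eta$. They satisfy $y_k\le2\eta$, by (10) and (19). Those among them with $\beta_k>2\eta$ return $y=1$, so their weight is at most $\eta$. The steps with $\nu_k>\theta$ return $z=1$, so their weight is at most $1/8$.

List the good steps as $k_1<\dots<k_\ell$. Omitting the last one, we get
$$
\sum_{i<\ell}c_{k_i}\ge\frac38-5\eta\ge\frac14.\tag{22}
$$

*Step 4: the cost of tracking.* Fix $i<\ell$, and put $t=k_i$, $k=k_{i+1}$, $\pi=\pi_t$ and $N_i=\sum_{t<r\le k}S_r$. Let $j$ be the simplex coordinate selected at step $t$. Then $p_t(j)=0$, and $p_k(j)\ge c_t$ by (10). Since $n\ge N+2$, there is also a coordinate $j'$ that is neither the starting coordinate nor ever selected.

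The entries of $q_k-\pi q_t$ at $j$ and $j'$ differ by $p_k(j)/\beta_k\ge c_t/(2\eta)$, and its leading entry is $1-\pi$. Hence
$$
\|q_k-\pi q_t\|^2\ge(1-\pi)^2+h_i^2,\qquad h_i:=\frac{c_{k_i}}{3\eta}.
$$
Let $H_i=\nu_{k_i}^{-2}\ge\theta^{-2}$. Insert the last bound into (21) and minimize over $\pi\in\mathbb R$, as in a scalar Kalman filter:
$$
\frac1{H_{i+1}}\ge\frac{\pi^2}{H_i}+\frac{(1-\pi)^2}{N_i}+\frac{h_i^2}{N_i}\ge\frac1{H_i+N_i}+\frac{h_i^2}{N_i}.
$$
Multiplying by $H_{i+1}(H_i+N_i)\ge\theta^{-4}$ gives
$$
H_i+N_i-H_{i+1}\ge\frac{h_i^2}{\theta^4N_i}.
$$
Sum over $i<\ell$. Since $H_1\le\sum_{r\le k_1}S_r$, the left sides total at most $N$. Thus $\sum_ih_i^2/N_i\le\theta^4N$. By (22) and Cauchy–Schwarz,
$$
\frac1{12\eta}\le\sum_{i<\ell}h_i\le\Big(\sum_{i<\ell}N_i\Big)^{1/2}\Big(\sum_{i<\ell}\frac{h_i^2}{N_i}\Big)^{1/2}\le\theta^2N .
$$
With $\theta=16\eta$ and $\eta=4\epsilon$, this gives $N\ge1/(196608\,\epsilon^3)\ge2^{-18}\epsilon^{-3}$. ∎
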